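\documentclass{article}
\usepackage{times}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newcommand{\T}{^\top}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\clip}{\operatorname{clip}}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Off-Policy Evaluation Without the Emphatic Trace\\ Needs a Tower of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{HTM15} proved an off-policy error bound for the emphatic temporal differences (ETD) algorithm. Unlike most off-policy methods, ETD attaches to each transition a number computed from the past, the followon trace. We determine how much this number is worth. Suppose that episodes last at most $H$ steps, the value function is linear in given features, and products of importance ratios are at most a constant $K>1$. At a fixed small accuracy, the minimax number of sampled transitions is $\Theta(H^2)$ if each carries its trace, $2^{\Theta(H)}$ if it carries its time step instead, and a tower of exponentials of height $H+O(1)$ if it carries neither. The lower bounds hold for every algorithm, with a single feature, and for policies that differ at one decision per episode. We also show that no method based on the feature statistics of single transitions has an approximation-error bound of the kind that ETD has.
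\end{abstract}

\section{Introduction}
A basic task in Reinforcement Learning \citep{SB18} is \emph{policy evaluation}: estimating, from sampled transitions, the expected return of a target policy from each state. When there are many states, the estimate is usually a linear combination of features, fitted by a temporal-difference (TD) method.

If the target policy generates the data, the TD solution is within a known factor of the best linear fit \citep{TVR97}. If a different behavior policy generates the data, TD can diverge \citep{Baird95}, and its fixed point can be arbitrarily poor \citep{Kolter11}. The ETD algorithm of \citet{SMW16} weights each update by the \emph{followon trace}, a running sum of products of importance ratios. \citet{HTM15} showed that this weighting restores a contraction and hence an error bound. They observed that competing methods had no such bound for general policies, and recommended ETD on that ground.

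Most competing methods treat the data as unrelated tuples (state, action, reward, next state). This includes one-step gradient and least-squares TD \citep{Sutton09}, fitted value iteration, and minimax and density-ratio methods \citep{UHJ20}. It is also the standard data model of offline RL theory. So there is a question behind the recommendation. Is the trace one device among many, or does it carry information that no algorithm can recover from the tuples at a reasonable cost?

In this paper we show that the second alternative holds. We consider episodes of at most $H$ steps, a value function that is exactly linear in the features, and policies whose importance ratios multiply to at most $K$ over any part of an episode. For every fixed $K>1$ and fixed small accuracy, the minimax sample complexity is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Each transition is stored with & Number of transitions needed\\
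\hline
its followon trace & $\Theta(H^2)$, attained by ETD\\
its time step & $2^{\Theta(H)}$\\
nothing else & a tower $2^{2^{\cdot^{\cdot^{2}}}}$ of height $H+O(1)$\\
\hline
\end{tabular}
\end{center}
The last line is our main result. It holds even for $K=1.01$, where the two policies generate almost the same episodes.

Several lower bounds are known for off-policy evaluation with a realizable value function. When the sampling distribution may be chosen freely, the sample complexity can be exponential or unbounded \citep{WFK21,AJX20,FKSX22}, and approximation factors can be infinite \citep{AJS23}. The closest work is that of \citet{JRSW24}. Building on \citet{XJ21} and \citet{FKSX22}, they relate the difficulty of the problem to the chain obtained by merging indistinguishable states. They derive exponential lower bounds for time-indexed data from a behavior policy, and for complete trajectories, where hard instances necessarily have very large importance weights. We borrow the idea of the merged chain, and the usual device of hiding states among many copies. In our setting the importance weights are bounded, so trajectories make the problem easy, and the difficulty comes only from forgetting the past of each transition. On the positive side, \citet{LK26} recover the emphatic contraction from plain transitions when a second function class contains the occupancy ratio. Our results show that some such assumption is needed. We know of no earlier tower-type bound for policy evaluation.

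\section{Preliminaries}
A \emph{task} consists of a finite MDP with a start distribution and a terminal state $\bot$, a target policy $\pi$, a behavior policy $\mu$, and features $\phi(s)\in\R^d$ with $\phi(\bot)=0$. Rewards may be random, with a law that depends on the state, action and next state. We assume that $\mu(a|s)>0$ whenever $\pi(a|s)>0$, and we discard states that $\mu$ cannot reach.

An episode of $\mu$ is written $s_0,a_0,r_0,s_1,\dots,s_\tau=\bot$, and $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$. The value $V^\pi(s)$ is the expected total reward of $\pi$ from $s$. Thus termination takes the place of discounting, as in the general formulation of ETD \citep{SMW16,White17}. The followon trace is
\[
F_0=1,\qquad F_{t+1}=1+\rho_tF_t .
\]
For $K\ge1$, let $\mathcal M(H,K)$ be the class of tasks, of any dimension $d$, in which almost surely:
\begin{itemize}
\item[(A1)] $\tau\le H$ and $|r_t|\le1$;
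\item[(A2)] $\rho_i\rho_{i+1}\cdots\rho_t\le K$ for all $0\le i\le t<\tau$;
\item[(A3)] $\|\phi(s)\|_2\le1$ for all $s$, and $V^\pi=\theta_*\T\phi$ for some $\|\theta_*\|_2\le1$.
\end{itemize}

For a quantity $g_t$ defined at each step of an episode, put
\[
\Eb[g]=\frac{\E\sum_{t<\tau}g_t}{\E\,\tau}.
\]
This is the law of a uniform draw from an infinite replay buffer. Under $\Eb$ we drop the index $t$ and mark the next state by a prime. The law of the state is $d_\mu$, and $\|v\|^2=\Eb[v(s)^2]$. Let $P_\pi$ be the transition matrix of $\pi$ on non-terminal states. Importance sampling and (A2) give
\begin{equation}\label{eq:cover}
(d_\mu\T P_\pi^k)(s)=\frac{\E\sum_{t<\tau-k}\rho_t\cdots\rho_{t+k-1}\mathbf 1\{s_{t+k}=s\}}{\E\,\tau}\le K\,d_\mu(s),\qquad k\ge0 .
\end{equation}

An estimator knows $H$, $K$, the state space, the start distribution, $\phi$, $\pi$ and $\mu$. It receives $n$ independent draws from the replay law, in one of three forms:
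\[
\text{plain: }(s,a,r,s'),\qquad \text{timed: }(s,a,r,s',t),\qquad \text{traced: }(s,a,r,s',F).
\]
It may output any function $\hat V$. We write $N_{\rm plain}$, $N_{\rm time}$ and $N_{\rm trace}$ for the least $n$ such that some estimator achieves $\|\hat V-V^\pi\|\le\eps$ with probability at least $2/3$ on every task in $\mathcal M(H,K)$. Finally, $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$.

\section{Results}
We begin with what the trace achieves. The proof combines the inequality of \citet{HTM15} with the finite-time analysis of TD in \citet{BRS18}.

\begin{Theorem}\label{thm:trace}
$N_{\rm trace}\le\lceil 729\,K^2H^2/\eps^4\rceil$ and $N_{\rm time}\le\lceil 729\,K^{2H}H^2/\eps^4\rceil$.
\end{Theorem}

\begin{proof}
Let $W_t$ be a weight determined by the episode up to $s_t$, with $W_0=1$, $W_{t+1}\ge1+\rho_tW_t$ and $W_t\rho_t\le M$. With traced samples take $W_t=F_t$. Since $F_t\rho_t=\sum_{i\le t}\rho_i\cdots\rho_t$, we may use $M=KH$. With timed samples take $W_t=1+K+\dots+K^t$ and $M=HK^H$. For every $v$ with $v(\bot)=0$,
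\begin{equation}\label{eq:key}
\begin{split}
2\Eb[W\rho\, v(v-v')]-\Eb[W\rho(v-v')^2]&=\Eb[W\rho(v^2-v'^2)]\\
&\overset{(a)}{=}\Eb[Wv^2]-\Eb[W\rho\,v'^2]\ \overset{(b)}{\ge}\ \|v\|^2 .
\end{split}
\end{equation}
Here (a) holds because $\rho_t$ has conditional mean $1$, and (b) because $\sum_{t<\tau}W_t\rho_tv(s_{t+1})^2\le\sum_{t<\tau}(W_t-1)v(s_t)^2$.

Start from $\theta_0=0$, and use one sample for each update
\[
\theta_{k+1}=\theta_k+\alpha W\rho\,(r+\theta_k\T\phi'-\theta_k\T\phi)\,\phi,\qquad \alpha=\frac1{3M\sqrt n}.
\]
Let $v=(\theta_k-\theta_*)\T\phi$ and $\zeta=r+V^\pi(s')-V^\pi(s)$. The TD error equals $\zeta-(v-v')$. We have $|\zeta|\le3$, and the Bellman equation gives $\Eb[W\rho\,\zeta v]=0$. By \eqref{eq:key},
\[
\E\big[\|\theta_{k+1}-\theta_*\|_2^2\,\big|\,\theta_k\big]\le\|\theta_k-\theta_*\|_2^2-\alpha\|v\|^2-\alpha(1-2\alpha M)\Eb[W\rho(v-v')^2]+18\alpha^2M^2 .
\]
Since $2\alpha M\le1$, the third term can be dropped. Summing over $k<n$ and applying Jensen's inequality, the average $\bar\theta$ of $\theta_0,\dots,\theta_{n-1}$ satisfies
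\[
\E\|\bar\theta\T\phi-V^\pi\|^2\le\frac1{\alpha n}+18\alpha M^2=\frac{9M}{\sqrt n}.
\]
Markov's inequality completes the proof.
\end{proof}

One bit of the trace is enough. We may replace $F$ by $KH$ times a Bernoulli variable of mean $F/(KH)$, and the proof goes through with $M=K^2H$.

Inequality \eqref{eq:key} also gives an episodic form of the error bounds of \citet{HTM15,HTMM16}, which we record for comparison.

\begin{corollary}\label{cor:etd}
Under (A1) and (A2), the fixed point $\hat v$ of ETD satisfies
\[
\|\hat v-V^\pi\|\le\sqrt{KH}\,\min_\theta\|\theta\T\phi-V^\pi\| .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:key}, the equation $\Eb[F\rho(r+\hat v'-\hat v)\phi]=0$ has a unique solution in the span of the features. Put $u=\hat v-V^\pi$ and $e=\theta\T\phi-V^\pi$. Since $u-e$ is in that span, $\Eb[F\rho(u-e)(u-u')]=0$. Hence \eqref{eq:key} gives
\[
\|u\|^2\le2\Eb[F\rho\,e(u-u')]-\Eb[F\rho(u-u')^2]\le\Eb[F\rho\,e^2]\le KH\|e\|^2.\qedhere
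\]
\end{proof}

We turn to lower bounds. The \emph{label} of a state consists of $\phi(s)$, $\pi(\cdot|s)$, $\mu(\cdot|s)$, and whether $s$ is initial or terminal. A sample is \emph{anonymized} by replacing its states with their labels. The \emph{null version} of a task multiplies every reward by an independent fair sign, so its value function is zero.

\begin{lemma}\label{lem:two}
Consider plain or timed samples. Suppose that a task in $\mathcal M(H,K)$ has a single initial state and $\|V^\pi\|\ge3\eps$. Suppose also that the laws of one anonymized sample under the task and under its null version are within total variation $\eta$. Then the sample complexity is at least $1/(3\eta)$.
\end{lemma}

\begin{proof}
In both versions, replace each non-terminal state $s$ by $\lceil Td_\mu(s)\rceil$ copies, one of which is chosen uniformly whenever $s$ is entered. Then permute the names of the copies uniformly at random within each label. The resulting tasks lie in $\mathcal M(H,K)$, and the estimator's prior knowledge is the same for all of them.

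Fix $n$ and let $T\to\infty$. With probability $1-o(1)$ no copy is drawn twice. In that case the observed names are uniformly random distinct names with the given labels. So the two laws of the data are within total variation $n\eta+o(1)$.

Every copy has mass $(1+o(1))/T$, so $\|\cdot\|$ is within a factor $1+o(1)$ of the uniformly weighted norm. Comparing the latter norm of $\hat V$ with $3\eps/2$ therefore identifies the version whenever the estimator succeeds. This forces $n\eta\ge1/3$.
\end{proof}

In our constructions the policies differ only at \emph{gates}. A gate has two actions. The target policy always takes the first, and the behavior policy takes it with probability $1/K$. The second action ends the episode. All other states have one action. Each episode meets at most one gate, so (A2) holds.

The first construction shows the basic mechanism. An episode climbs through a sequence of levels, passes a gate, and climbs down again. The behavior policy loses some episodes at the gate, so the data contain more climbing than descending. An observer who sees only levels concludes that the target policy drifts upward, toward episodes too long to appear in the data.

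\begin{Theorem}\label{thm:time}
For every $K>1$ there are $c,C,\eps_0>0$ such that $N_{\rm time}\ge e^{cH}$ for all $H\ge C$ and $\eps\le\eps_0$.
\end{Theorem}

\begin{proof}
Let $q=K^{-1/3}$, and let $\lambda>1$ be chosen below. Consider the following process $X_t$, started at $\mathsf{wait}$, with levels $y\ge1$.
\begin{itemize}
\item $\mathsf{wait}$ stays in place with probability $1/\lambda$, and otherwise moves to $\mathsf{up}_1$.
\item $\mathsf{up}_y$ \emph{pauses} (stays in place) with probability $1/2$. It moves to $\mathsf{up}_{y+1}$ with probability $q/2$, and to $\mathsf{gate}_y$ with probability $(1-q)/2$.
\item The first action at $\mathsf{gate}_y$ leads to $\mathsf{down}_y$.
\item $\mathsf{down}_y$ pauses with probability $1/2$, and otherwise moves to $\mathsf{down}_{y-1}$, where $\mathsf{down}_0=\bot$.
\end{itemize}
The lifetime of this process has an exponential tail. The task has states $(t,X_t)$ for $t<H$, and every action at time $H-1$ ends the episode.

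Let $u_t(y)$ and $w_t(y)$ be the probabilities under $\mu$ that $X_t=\mathsf{up}_y$ and $X_t=\mathsf{down}_y$. Splitting at the last visit to $\mathsf{up}_y$ gives
\[
w_t(y)=\sum_{i=1}^tu_{t-i}(y)G(i),\qquad G(i)=\Pr\big(X_1\ne\mathsf{up}_y,\ X_i=\mathsf{down}_y\mid X_0=\mathsf{up}_y\big).
\]
The sequence $G$ depends on neither $y$ nor $\lambda$. It decays exponentially and sums to $\frac12\cdot\frac1K\cdot2=q^3$. So we can fix $\lambda>1$ with $\sum_i\lambda^iG(i)\le q^2$. Inserting $i$ waiting steps at the start of a path shows that $u_{t-i}(y)\le\lambda^iu_t(y)$. Therefore
\begin{equation}\label{eq:updown}
w_t(y)\le q^2u_t(y).
\end{equation}

Merge $\mathsf{up}_y$ and $\mathsf{down}_y$ into one class, and let every other state be its own class. The \emph{merged chain} moves from a class at time $t$ by drawing a member with probability proportional to $\Pr_\mu(X_t=x)$, and taking one step of $\pi$ from it. By \eqref{eq:updown}, its probability of going down a level is at most $q$ times its probability of going up. Assign level $1$ to $\mathsf{wait}$ and level $0$ to $\bot$. Then $q^{\rm level}$ is a supermartingale, so the merged chain reaches $\bot$ with probability at most $q$.

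Let the single feature $\phi(t,x)$ be the probability that the merged chain, started in the class of $x$ at time $t$, has not reached $\bot$ by time $H-1$. Thus $\phi(0,\mathsf{wait})\ge1-q$. For $t<H-1$ put $b=\phi-P_\pi\phi\in[-1,1]$. By the definition of $\phi$,
\begin{equation}\label{eq:harm}
\sum_{x\in\text{class}}\Pr{}_\mu(X_t=x)\,b(t,x)=0
\end{equation}
for every class. In particular, $b$ vanishes at $\mathsf{wait}$ and at the gates.

Give a pause at $(t,x)$ a reward in $\{-1,1\}$ with mean $b(t,x)$. Give reward $1/2$ at time $H-1$, and reward $0$ to all other transitions. Then $\phi/2$ satisfies the Bellman equation, so $V^\pi=\phi/2$. Since $\E\,\tau$ is bounded in terms of $K$, the initial state alone makes $\|V^\pi\|$ at least a positive constant, which we call $3\eps_0$.

By \eqref{eq:harm}, the reward of a pause is a fair sign given its time and class. So the anonymized timed sample has the same law as in the null version, except at $t=H-1$. That event has probability exponentially small in $H$, and Lemma~\ref{lem:two} applies.
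\end{proof}

The same bound holds for $\gamma$-discounted values with $H=\lfloor1/(1-\gamma)\rfloor$. It suffices to multiply the features and rewards at time $t$ by $\gamma^{H-1-t}\in[1/e,1]$.

With plain samples the merged chain no longer stops at time $H$, and only the real episodes must be short. A rare episode can get down quickly by hiding among common ones. After it has descended $D$ levels, it is an exponentially small fraction of the traffic at its level. It can then drop exponentially many further levels in one step, with almost no effect on the mean drift. Repeating this produces a tower, and the next theorem shows that nothing worse can happen.

\begin{Theorem}\label{thm:plain}
For every $K>1$ there are an integer $C$ and $\eps_0>0$ such that, for all $H\ge C$ and $\eps\le\eps_0$,
\[
(1/\eps)^{\tow(H-C)}\ \le\ N_{\rm plain}\ \le\ (1/\eps)^{\tow(H+C)} .
\]
\end{Theorem}

\begin{proof}[Proof of the lower bound]
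\emph{Step 1: parameters.} We may assume $K\le2$. Put $q=K^{-1/2}$. For an integer $L\ge2$, define
\[
D_k=k\quad(0\le k\le L),\qquad D_{k+1}=\lfloor q^{-D_k/4}\rfloor\quad(k\ge L).
\]
Fix $L=L(K)$ so large that $(D_k)$ is strictly increasing, $D_{L+k}\ge\tow(k)$ for all $k\ge0$, and
\begin{equation}\label{eq:L}
q^2\left(\frac{1+2/L}{1-q}+\frac{2q^{L/2}}{1-\sqrt q}\right)\le q+q^2+\dots+q^L .
\end{equation}
Inequality \eqref{eq:L} holds for large $L$ because $q^2<q$. For the other two properties, let $\kappa=\frac18\log_2(1/q)<1$. For large $L$ we have $\kappa L\ge1$ and $\kappa\lfloor2^{2\kappa x}\rfloor\ge2^{\kappa x}$ for all $x\ge L$. Hence $\kappa D_{k+1}\ge2^{\kappa D_k}>\kappa D_k$ for $k\ge L$.

For $H\ge2L+4$, set
\[
m=H-L-3,\qquad D=D_m\ge\tow(H-2L-3),\qquad\beta=12(L+1)\eps,\qquad J=\lfloor D\ln(1/\beta)\rfloor .
\]
Take $\eps_0$ small enough that $\beta\le\sqrt\eps\le1/e$. Then $m>L$ and $J\ge D>L$.

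\emph{Step 2: the feature.} A state at level $y\in\{1,\dots,J\}$ has the feature $\phi=\beta h(y)$, where
\[
h(y)=\frac y{y+L}+e^{y/D}-1,\qquad\delta(y)=h(y+1)-h(y).
\]
Then $h(0)=0$ and $12\eps\le\phi\le\beta e^{J/D}\le1$. For $1\le i\le y$ we have
\begin{equation}\label{eq:inc}
h(y)-h(y-i)\le i\Big(1+\frac{i+1}L\Big)\delta(y)\le2i^2\delta(y),\qquad h(y)\le e^{y/D}\le D\,\delta(y).
\end{equation}
Indeed, for the term $y/(y+L)$ the ratio of the $i$-step decrease to the one-step increase is exactly $i\,(y+L+1)/(y+L-i)$. For the term $e^{y/D}$ it is at most $i$, by convexity. The last bound follows from $\delta(y)\ge e^{y/D}(e^{1/D}-1)$.

\emph{Step 3: routes.} For $j=1,\dots,J$, route $j$ has weight $q^j$ and consists of
\begin{itemize}
\item ordinary positions at levels $\max(1,j-L),\dots,j-1$, in increasing order;
\item a gate at level $j$;
\item ordinary positions at levels $j-D_0,\,j-D_1,\dots,\,j-D_{m-1}$, omitting levels below $1$.
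\end{itemize}
The route then ends at $\bot$. The \emph{drop} of an ordinary position is its feature minus the next feature on its route. Its \emph{flow} is the weight of its route, divided by $K=q^{-2}$ if the position comes after a gate. Let $\Lambda(y)$ be the sum of flow times drop over all ordinary positions at level $y$.

We claim that $\Lambda(y)\le0$ for $y\le J-L$. Routes $y+1,\dots,y+L$ climb through level $y$, and together contribute
\[
-\beta\delta(y)q^y\,(q+\dots+q^L).
\]
The descending position with offset $D_k$ is at level $y$ only on route $y+D_k$. If that route exists, the flow is $q^{y+D_k+2}$. By \eqref{eq:inc}, the drop is at most $(1+2/L)\beta\delta(y)$ for $k<L$. For $L\le k\le m-1$, including the final jump to $\bot$, it is at most
\[
2D_{k+1}^2\,\beta\delta(y)\le2q^{-D_k/2}\beta\delta(y).
\]
Since the $D_k$ are distinct integers, the descending positions contribute at most $\beta\delta(y)q^y$ times the left side of \eqref{eq:L}. This proves the claim.

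For each $y\le J-L$ with $\Lambda(y)<0$, add a route of weight $-\Lambda(y)/(\beta h(y))$ that has a single ordinary position, at level $y$. With these routes included,
\begin{equation}\label{eq:balance}
\Lambda(y)=0\qquad(1\le y\le J-L).
\end{equation}
From the initial state, the episode enters a route with probability proportional to its weight. The feature of the initial state is the mean feature of its successor. The initial state and the gates give reward $0$.

\emph{Step 4: rewards.} We now make $V^\pi=\phi/4$ while keeping the observed rewards symmetric. Fix a route, and let $\Delta_1,\Delta_2,\dots$ be the drops of its ordinary positions. The feature rises and then falls within $[0,1]$, so $\sum_i|\Delta_i|\le2$. Put
\[
\omega_i=|\Delta_i|/4,\qquad\sigma_0=0,\qquad\sigma_i=\omega_1+\dots+\omega_i\le1/2 .
\]
A state records the route, the position, and a flag that is initially \emph{fresh}. Gates leave the flag unchanged. At ordinary position $i$:
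\begin{itemize}
\item A fresh state pauses with probability $\omega_i/(1-\sigma_{i-1})$. It then stays at position $i$, becomes \emph{spent}, and receives the reward $\operatorname{sign}\Delta_i$.
\item Otherwise a fresh state advances and stays fresh. Its reward lies in $\{\pm\Delta_i/4\}$ and has mean $-\frac{\sigma_i}{1-\sigma_i}\cdot\frac{\Delta_i}4$.
\item A spent state advances, stays spent, and receives the reward $\Delta_i/4$.
\end{itemize}
An episode pauses at most once, so its length is at most $1+L+1+m+1=H$. At a fresh state the expected reward is
\[
\frac{\Delta_i/4-\sigma_i\Delta_i/4}{1-\sigma_{i-1}}=\frac{1-\sigma_i}{1-\sigma_{i-1}}\cdot\frac{\Delta_i}4,
\]
which equals the expected decrease of $\phi/4$. The same equality is immediate under $\pi$ at spent states, gates and the initial state. Hence $V^\pi=\phi/4\ge3\eps$ at every non-terminal state, and the task lies in $\mathcal M(H,K)$.

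\emph{Step 5: indistinguishability.} An episode that reaches position $i$ pauses there with probability $\omega_i$. It leaves the position spent with probability $\sigma_i$, and fresh with probability $1-\sigma_i$. Labels do not show the flag. Averaged over the flag, the reward for advancing lies in $\{\pm\Delta_i/4\}$ and has mean zero, so it is symmetric.

All pauses at level $y$ have the same labels. The mass of those with reward $+1$, minus the mass of those with reward $-1$, is proportional to
\[
\sum\text{flow}\cdot\omega_i\operatorname{sign}\Delta_i=\Lambda(y)/4,
\]
where the sum is over ordinary positions at level $y$. By \eqref{eq:balance}, this vanishes for $y\le J-L$.

So the anonymized sample has the same law as in the null version, except for pauses at levels above $J-L$. These occur only on routes $j>J-L$, at most once per episode. The total weight of all routes is at least $q$, so the probability of entering such a route is at most
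\begin{equation}\label{eq:eta}
\eta=\frac{q^{J-L}}{1-q}\le\frac{q^{-L-1}}{1-q}\,\eps^{D\ln(1/q)/2}.
\end{equation}
As $\E\,\tau\ge1$, this also bounds the total variation, and Lemma~\ref{lem:two} gives $N_{\rm plain}\ge1/(3\eta)$. Finally, $D\ge\tow(H-2L-3)$ and $\tow(k+1)\ge2\tow(k)$, so a large enough $C$ absorbs the constants.
\end{proof}

\begin{proof}[Proof of the upper bound]
The estimator tests TD errors against a class of functions, as in \citet{UHJ20} and \citet{ZW22}. The main point is that some simple test always detects a wrong answer. Let $\eps\le1/2$ and $\clip(x)=\min(1,\max(0,x))$. Define
\[
x_0=0,\qquad x_{k+1}=2^{k+2}K\big(1+2K+(x_k+1)e^{2x_k+2}\big),\qquad p=2(x_H+1).
\]
Put $U=64p/\eps^3$ and $\xi=(\eps/4)^{p+2}/p$. Let $\Psi$ be the class of functions $\clip(u\T\phi+b)$ with $\|u\|_2\le U$ and $|b|\le U$. For $\|\theta\|_2\le1$ and $\psi\in\Psi$, let
\[
B(\theta,\psi)=\Eb\big[\rho\,\psi(s)\,(\theta\T\phi-r-\theta\T\phi')\big].
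\]
By the Bellman equation, $B(\theta,\psi)=\Eb[\rho\psi(v-v')]$ with $v=(\theta-\theta_*)\T\phi$.

\emph{Step 1: if $\|v\|>\eps$, then $|B(\theta,\psi)|\ge\xi$ for some $\psi\in\Psi$.} Since $|v|\le2$, we have $d_\mu(|v|\ge\eps/2)\ge3\eps^2/16$. Replacing $v$ by $-v$ if necessary, assume $d_\mu(v\ge\eps/2)\ge\eps^2/16$. Choose $c\in(0,2]$ to maximize $c^p\,d_\mu(v\ge c)$, and put $g=d_\mu(v\ge c)$. Then $gc^p\ge(\eps/2)^p\eps^2/16$, which implies
\begin{equation}\label{eq:gc}
c\ge\eps^3/32,\qquad gc/p\ge\xi .
\end{equation}
Let $z=p(1-v/c)$, so that $d_\mu(z\le0)=g$ and $z(\bot)=p$. The choice of $c$ gives $d_\mu(z\le x)\le g(1-x/p)^{-p}$ for all real $x<p$. Writing $z_+$ and $z_-$ for the positive and negative parts of $z$, we obtain
\begin{equation}\label{eq:tails}
d_\mu(z\le x)\le ge^{2x}\quad(0\le x\le p/2),\qquad\Eb[z_-]\le g\int_0^\infty(1+x/p)^{-p}\,dx\le2g .
\end{equation}

By \eqref{eq:gc}, the functions $\psi_k=\clip(x_k+1-z)$, $k<H$, belong to $\Psi$. Suppose that $\Eb[\rho\psi_k(z'-z)]\le g$ for all $k<H$. Then, by \eqref{eq:cover} and \eqref{eq:tails},
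\[
\Eb[\rho\psi_kz'_+]\le g+\Eb[\psi_kz]+\Eb[\rho z'_-]\le g\big(1+(x_k+1)e^{2x_k+2}+2K\big).
\]
Since $\psi_k=1$ where $z\le x_k$, Markov's inequality yields
\begin{equation}\label{eq:jump}
\Eb\big[\rho\,\mathbf 1\{z\le x_k,\ z'>x_{k+1}\}\big]\le\frac g{2^{k+2}K}.
\end{equation}
Now draw a state from $d_\mu$ and follow $\pi$. With probability $g$ this path starts with $z\le x_0$. Within $H$ steps it reaches $\bot$, where $z=p>x_H$. So for some $k<H$ it has $z\le x_k$ at step $k$ and $z>x_{k+1}$ at step $k+1$. By \eqref{eq:cover} and \eqref{eq:jump}, these events have total probability at most $\sum_kg/2^{k+2}\le g/2$, a contradiction.

Thus, for some $k$, we have $\Eb[\rho\psi_k(v-v')]=(c/p)\,\Eb[\rho\psi_k(z'-z)]>gc/p\ge\xi$.

\emph{Step 2: estimation.} Let $\hat B$ be the sample version of $B$, and let $\hat\theta$ minimize $\max_{\psi\in\Psi}|\hat B(\theta,\psi)|$ over the unit ball. Recall that $B(\theta_*,\cdot)=0$. If $\sup|\hat B-B|<\xi/2$, then $\max_\psi|B(\hat\theta,\psi)|<\xi$, and Step 1 gives $\|\hat\theta\T\phi-V^\pi\|\le\eps$.

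We use three standard facts about the Rademacher average $\E\sup_f|n^{-1}\sum_i\pm f(X_i)|$ \citep{LT91,BM02}. The expected uniform deviation is at most twice this average. Composition with an $\ell$-Lipschitz function vanishing at $0$ multiplies it by at most $2\ell$. For linear functions of norm at most $A$ on vectors of norm at most $A'$, it is at most $AA'/\sqrt n$.

The factors $f_1=\psi$ and $f_2=\rho(\theta\T\phi-r-\theta\T\phi')/(3K)$ lie in $[-1,1]$, and their classes have Rademacher averages $O(U/\sqrt n)$ and $O(1/\sqrt n)$. The identity $4f_1f_2=(f_1+f_2)^2-(f_1-f_2)^2$ then gives $\E\sup|\hat B-B|=O(KU/\sqrt n)$. By Markov's inequality, $O(K^2U^2/\xi^2)$ samples suffice. Since $K\le p$, this is $(1/\eps)^{O(p)}$.

It remains to bound $p$. We have $x_k\ge k$, so $x_{k+1}\le2^{6x_k+c_1}$ for some $c_1=c_1(K)$. For a large enough $c_2=c_2(K)$, the numbers $y_k=12x_k+c_2$ therefore satisfy $y_{k+1}\le2^{y_k}$. Hence the exponent $O(p)$ is at most $\tow(H+C)$.
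\end{proof}

In both constructions the value of the initial state is at least $3\eps$. So the lower bounds also hold when the goal is only to estimate the expected return of $\pi$.

The construction also shows that Corollary~\ref{cor:etd} has no counterpart without the trace, even with unlimited data and a fixed horizon.

\begin{corollary}\label{cor:none}
Let $K>1$, let $H$ be large enough in terms of $K$, and let $A<\infty$. No rule that maps the law of the anonymized plain sample to a vector $\hat\theta$ satisfies
\[
\|\hat\theta\T\phi-V^\pi\|\le A\min_\theta\|\theta\T\phi-V^\pi\|
\]
on all tasks obeying (A1) and (A2).
\end{corollary}

\begin{proof}
In the construction of Theorem~\ref{thm:plain}, replace the rewards of pauses above level $J-L$ by fair signs. The anonymized law now equals that of the null version. There $V^\pi=0$, so the rule must return $\hat\theta=0$.

The replacement changes $V^\pi$ by at most $1$ on routes $j>J-L$, by at most $\eta$ at the initial state, and nowhere else. Thus, for small $\eps$, we have $\|\phi/4-V^\pi\|\le\sqrt{2H\eta}$, while the rule has error at least $3\eps-\sqrt{2H\eta}$. Once $H$ is large enough that $D\ln(1/q)>4$, \eqref{eq:eta} gives $\sqrt\eta=o(\eps)$ as $\eps\to0$. The ratio of the two errors is therefore unbounded.
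\end{proof}

This covers the limits of one-step gradient and least-squares TD, under any reweighting computed from the anonymized law. The next corollary covers multi-step methods and truncated traces \citep{ZhW22} of bounded length.

\begin{corollary}\label{cor:window}
Suppose that each sample shows $k$ consecutive transitions, starting from a draw of the replay law and cut off at termination. If $\lfloor H/k\rfloor\ge C$ and $\eps\le\eps_0$, with the constants of Theorem~\ref{thm:plain}, then at least $(1/\eps)^{\tow(\lfloor H/k\rfloor-C)}$ samples are needed.
\end{corollary}

\begin{proof}
Take the construction for horizon $\lfloor H/k\rfloor$. Precede each non-terminal state by $k-1$ idle states with the same feature, one action and reward $0$. The values and $\|V^\pi\|$ are unchanged. Every window contains exactly one original transition. The anonymized window is a function of that anonymized transition and an independent uniform offset, so the total variation is still at most $\eta$. The proof of Lemma~\ref{lem:two} applies to windows without change.
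\end{proof}

We close with an example showing that the dependence on $H$ in the bound for ETD is optimal.

\paragraph{Example} Let $\pi=\mu$, and let every episode pass through states $0,1,\dots,H-1$, with $\phi(t)=(H-t)/H$. Each reward lies in $\{-1,1\}$ and has mean $\theta_*/H$, where $\theta_*\in\{0,1\}$. Then $V^\pi=\theta_*\phi$ and $\|\phi\|^2\ge1/3$, so for $\eps\le1/4$ an estimator must identify $\theta_*$. The Kullback--Leibler divergence of one traced sample under $\theta_*=1$ from one under $\theta_*=0$ is at most $1/H^2$. Pinsker's inequality gives $N_{\rm trace}\ge2H^2/9$.

\section{Discussion}
The followon trace was introduced to stabilize one algorithm. Our results show that it also carries statistical information that the transitions alone lack. When importance weights are bounded, keeping one bit of the trace changes the minimax sample complexity from a tower to a quadratic. The trace also makes an approximation-error bound possible where otherwise there is none.

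The lower bounds concern independent draws from the replay law, over very large state spaces, with no structure beyond a linear value function. Bellman completeness or a model of the occupancy ratio can remove them. Features that reveal the time step reduce the tower to the exponential of Theorems~\ref{thm:trace} and~\ref{thm:time}. The positive result relies on (A2), since without it even complete trajectories can require exponentially many samples \citep{JRSW24}.

We have not optimized the dependence on $\eps$ in Theorem~\ref{thm:trace}, the base of the exponential in Theorem~\ref{thm:time}, or the growth of $C$ as $K\downarrow1$. The last of these determines how close two policies must be, for a given horizon, before the trace can safely be discarded.

\begin{thebibliography}{99}\small
\bibitem[Amortila et al.(2020)]{AJX20} P.~Amortila, N.~Jiang and T.~Xie. A variant of the Wang--Foster--Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.
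\bibitem[Amortila et al.(2023)]{AJS23} P.~Amortila, N.~Jiang and C.~Szepesv\'ari. The optimal approximation factors in misspecified off-policy value function estimation. \emph{ICML}, 2023.
\bibitem[Baird(1995)]{Baird95} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem[Bartlett and Mendelson(2002)]{BM02} P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{JMLR}, 3, 2002.
\bibitem[Bhandari et al.(2018)]{BRS18} J.~Bhandari, D.~Russo and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.
\bibitem[Foster et al.(2022)]{FKSX22} D.~Foster, A.~Krishnamurthy, D.~Simchi-Levi and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem[Hallak et al.(2015)]{HTM15} A.~Hallak, A.~Tamar and S.~Mannor. Emphatic TD Bellman operator is a contraction. arXiv:1508.03411, 2015.
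\bibitem[Hallak et al.(2016)]{HTMM16} A.~Hallak, A.~Tamar, R.~Munos and S.~Mannor. Generalized emphatic temporal difference learning: Bias-variance analysis. \emph{AAAI}, 2016.
\bibitem[Jia et al.(2024)]{JRSW24} Z.~Jia, A.~Rakhlin, A.~Sekhari and C.-Y.~Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}, 2024.
\bibitem[Kolter(2011)]{Kolter11} J.~Z.~Kolter. The fixed points of off-policy TD. \emph{NIPS}, 2011.
\bibitem[Ledoux and Talagrand(1991)]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Sutton and Barto(2018)]{SB18} R.~Sutton and A.~Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, 2nd edition, 2018.
\bibitem[Sutton et al.(2009)]{Sutton09} R.~Sutton, H.~Maei, D.~Precup, S.~Bhatnagar, D.~Silver, C.~Szepesv\'ari and E.~Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. \emph{ICML}, 2009.
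\bibitem[Sutton et al.(2016)]{SMW16} R.~Sutton, A.~R.~Mahmood and M.~White. An emphatic approach to the problem of off-policy temporal-difference learning. \emph{JMLR}, 17, 2016.
\bibitem[Tsitsiklis and Van Roy(1997)]{TVR97} J.~Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5), 1997.
\bibitem[Uehara et al.(2020)]{UHJ20} M.~Uehara, J.~Huang and N.~Jiang. Minimax weight and Q-function learning for off-policy evaluation. \emph{ICML}, 2020.
\bibitem[van der Laan and Kallus(2026)]{LK26} L.~van der Laan and N.~Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2026.
\bibitem[Wang et al.(2021)]{WFK21} R.~Wang, D.~P.~Foster and S.~Kakade. What are the statistical limits of offline RL with linear function approximation? \emph{ICLR}, 2021.
\bibitem[White(2017)]{White17} M.~White. Unifying task specification in reinforcement learning. \emph{ICML}, 2017.
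\bibitem[Xie and Jiang(2021)]{XJ21} T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
\bibitem[Zanette and Wainwright(2022)]{ZW22} A.~Zanette and M.~Wainwright. Bellman residual orthogonalization for offline reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem[Zhang and Whiteson(2022)]{ZhW22} S.~Zhang and S.~Whiteson. Truncated emphatic temporal difference methods for prediction and control. \emph{JMLR}, 23, 2022.
\end{thebibliography}

\end{document}
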